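# Two-Layer Networks Between Mean-Square and Uniform Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis showed that $d^{O(L^2/\epsilon^2)}$ random ReLUs approximate any $L$-Lipschitz function on $[-1,1]^d$ to $L_2$ error $\epsilon$. We study how far this guarantee can be strengthened toward uniform approximation.

If the error must be small under all distributions of density at most $2^\ell$, we determine the optimal width up to a constant in the exponent: $L/\epsilon$ is replaced by $\min(\ell,d)L/\epsilon$. If the error is measured in $L_p$, the power of $L/\epsilon$ itself changes. For every $p>2$, width $d^{(L/\epsilon)^{2+c\log(p/2)}}$ is necessary. At constant accuracy, width $\exp(d^{\Omega(1)})$ is necessary already for $p=\exp(\Theta(\sqrt{\log d}))$. All lower-bounds hold for fully trained networks with arbitrary activations and weights.

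## 1 Introduction

### 1.1 Background and motivation

A random bottom-layer (RBL) ReLU network is a linear combination of ReLUs whose weights and biases are drawn independently of the target. Hsu et al. [HSSV21] proved that such networks need width $Q_{\Theta(L/\epsilon),d}^{\Theta(1)}$ to approximate $L$-Lipschitz functions in $L_2([-1,1]^d)$, where $Q_{k,d}$ counts the integer points in a $d$-dimensional ball of radius $k$. For constant $L/\epsilon$, this is polynomial in $d$.

They also point out that their theorem does not give uniform approximation, the setting of a question of Safran, Eldan and Shamir [SES19]. A network with small mean-square error can be badly wrong on rare inputs. There are two standard ways to give those inputs more weight. One can evaluate the network under a shifted distribution, or take a higher moment of the error.

### 1.2 Our results

> *How much width does accuracy on rare inputs cost?*

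Call a distribution an **$\ell$-shift** if its density with respect to the uniform distribution on the cube is at most $2^\ell$. Small error under every $\ell$-shift means small mean-square error on the worst $2^{-\ell}$ fraction of the cube.

**Theorem 1 (Informal: distribution shift).** *Let $k=\min(\ell,d)L/\epsilon$. For each $L$-Lipschitz function, one RBL ReLU network of width $Q_{k,d}^{O(1)}$ has error at most $\epsilon$ under all $\ell$-shifts. For some $L$-Lipschitz function and some $\ell$-shift, every two-layer network with error at most $\epsilon$ has width $Q_{k,d}^{\Omega(1)}$.*

**Theorem 2 (Informal: higher moments).** *Fix $p>2$. In high dimension, the width needed to approximate $L$-Lipschitz functions to $L_p$ error $\epsilon$ lies between*
$$d^{(L/\epsilon)^{2+c\log(p/2)}}\quad\text{and}\quad d^{(L/\epsilon)^{\pi/\theta_p+o(1)}},\qquad \theta_p:=\arccos(1-2/p).$$
*For large $p$, the lower-bound improves to $d^{(pL/\epsilon)^{c\log p}}$.*

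The table gives the exponent of $d$ in the width when $d$ is large compared with the other parameters.

| Error measure | Lower-bound | Upper-bound | Source |
|---|---|---|---|
| $L_2$ | $\Omega(L^2/\epsilon^2)$ | $O(L^2/\epsilon^2)$ | [HSSV21] |
| $\ell$-shifts | $\Omega(\ell^2L^2/\epsilon^2)$ | $O(\ell^2L^2/\epsilon^2)$ | Thms. 7, 3 |
| $L_p$, fixed $p>2$ | $(L/\epsilon)^{2+c\log(p/2)}$ | $(L/\epsilon)^{\pi/\theta_p+o(1)}$ | Thms. 10, 4 |

**Discussion.** An $\ell$-shift moves the mean of a 1-Lipschitz function by only $O(\sqrt\ell)$, so one might expect it to multiply $L/\epsilon$ by $\sqrt\ell$. The correct factor is $\ell$. At a small constant accuracy, polynomial width therefore survives exactly when the density ratio is bounded. Width $\exp(\Omega(d))$ becomes necessary exactly when the ratio reaches $\exp(\Omega(\sqrt d))$.

The $L_p$ norm is often treated as interchangeable with the error on the worst $2^{-p}$ fraction of inputs. For two-layer networks they are far apart. With constant $L/\epsilon$ and $\ell=p=\exp(c\sqrt{\log d})$, handling all shifts takes width $\exp(d^{o(1)})$, while $L_p$ approximation takes width $\exp(d^{\Omega(1)})$.

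Since $\pi/\theta_p=2+O(p-2)$, the power of $L/\epsilon$ is $2+\Theta(p-2)$ as $p\downarrow2$. We do not determine this power exactly. As $p\to\infty$, our bounds on it have orders $\log p$ and $\sqrt p$.

### 1.3 Our techniques

**Upper-bounds.** Following [HSSV21], we approximate the target by a trigonometric polynomial and then sample ReLUs. Smoothing before truncating makes the truncation error exponentially small in $L_2$, which pays for a bounded density. This does not control the error in $L_p$, where we use analyticity of the heat semigroup instead.

**Lower-bounds.** We construct witnesses that correlate with a Lipschitz function but with no narrow network. The latter property comes from a rank bound on the Fourier coefficients of ridge functions.

For shifts, the witness plants a noisy word of a small code with large dual distance. One factor $\sqrt\ell$ comes from the dual distance. The other arises because detecting the word averages over $\ell$ symbols, so each symbol can oscillate $\sqrt\ell$ times faster.

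For $L_p$, we build polynomials of low average degree that are close, in the dual norm, to polynomials with only high-degree terms. Sums of independent copies widen the gap between the two degrees. Products reduce the error enough that the step can be repeated indefinitely.

### 1.4 Related work

**Upper-bounds.** Bizeul and Klartag [BK25] study $L_2$ polynomial approximation of Lipschitz functions under log-concave measures. Our Theorem 4 adapts the analytic-semigroup method of Mendel and Naor [MN14] and Eskenazis and Ivanisvili [EI19]. The same angle appears in [EI19, Theorem 11] on the Hamming cube.

**Lower-bounds.** Safran, Reichman and Valiant [SRV25] prove an exponential lower-bound at constant accuracy for networks with bounded weights. They suggest, in view of [HSSV21], that such results need distributions far from uniform. Theorem 1 determines how far, on the cube.

Zhu and Ren [ZR27] characterize the worst-case ReLU width over product distributions. Their constant-accuracy example on a cube of constant side has density ratio $\exp(\Theta(d))$, whereas we need only $\exp(O(\sqrt d))$. They also bound correlations with arbitrary ridge sums through matrix rank. Lemma 8 is a Fourier variant of that argument.

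By duality, low-degree approximation in $L_p$ is related to the heat-smoothing conjecture of [MN14] in the conjugate space $L_q$. Heilman and Ivanisvili [HI26] disproved that conjecture for $1<q<2$, and we claim no novelty for its failure. Theorem 2 needs a power gap quantified in $p$, on polynomially many variables, that is visible to a bounded Lipschitz function. We prove this directly.

Noisy codewords were used against low-degree tests by Holmgren and Wein [HW21]. Our use of products follows the idea of XOR lemmas for approximate degree [She12]. The sum in Lemma 14 is a version of the random energy model at complex temperature [Der91, KK14].

## 2 Preliminaries

### 2.1 Notation

Norms $\|\cdot\|_p$, inner products and expectations of functions refer to the uniform probability measure unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change between uses. Let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz functions $f:[-1,1]^d\to\mathbb R$ with $|\mathbb Ef|\le L$.

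For $k\ge1$, put $A=\min(k^2,d)$, $B=\max(k^2,d)$ and
$$\Lambda(k,d):=A\log(B/A+2).$$
Then $\log Q_{k,d}=\Theta(\Lambda(k,d))$ [HSSV21, Section 2.1]. Changing $k$ and $d$ by constant factors changes $\Lambda$ by a constant factor. Also $\Lambda\ge A$, and $\Lambda/\log B\to\infty$ as $A\to\infty$.

### 2.2 Two-layer networks

Let $\mathcal R_r$ be the set of sums of $r$ square-integrable ridge functions $\phi_i(\langle w_i,x\rangle)$. The profiles $\phi_i$ and directions $w_i$ are unrestricted.

We say that **$r$ random ReLUs suffice** for an error guarantee if some distribution over ReLUs has the following property. For each $f\in\mathrm{Lip}_L$, with probability at least $0.9$, the span of $r$ independent samples contains a function $g$ meeting the guarantee.

## 3 Upper-bounds

**Theorem 3 (Formal upper-bound for shifts).** *Let $L/\epsilon\ge2$, $\ell\ge1$ and $k=\min(\ell,d)L/\epsilon$. Then $\exp(O(\Lambda(k,d)))$ random ReLUs suffice to ensure $\|f-g\|_{L_2(\mu)}\le\epsilon$ simultaneously for all $\ell$-shifts $\mu$.*

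**Theorem 4 (Formal upper-bound in $L_p$).** *Let $2<p<\infty$, $\kappa>\pi/\theta_p$, $d\ge2$ and $L/\epsilon\ge2$. Then $d^{O_{p,\kappa}((L/\epsilon)^\kappa)}$ random ReLUs suffice to ensure $\|f-g\|_p\le\epsilon$.*

### 3.1 Smoothing and sampling

Reflection in the faces of the cube extends $f$ to an $L$-Lipschitz function of period 4 in each variable. Its frequencies are $\omega=\pi K/2$ with $K\in\mathbb Z^d$, and Parseval's identity gives
$$\sum_\omega|\omega|^2|\hat f(\omega)|^2\le L^2.\tag{1}$$
In particular, $\|f\|_2\le2L$. Radial Fourier multipliers preserve the reflection symmetries, so all norms below agree on the cube and the torus.

Write $G_\sigma f(x)=\mathbb Ef(x+\sigma Z)$, where $Z$ is a standard Gaussian vector.

**Lemma 5.** *For $p\ge2$, $\|f-G_\sigma f\|_p\le\sigma L\sqrt p$.*

*Proof.* By mollification, assume that $f$ is smooth. If $X$ is uniform on the torus, then $X+tZ$ is independent of $Z$. Hence $\langle\nabla f(X+tZ),Z\rangle$ has $L_p$ norm at most $L\sqrt p$. Integrate over $0\le t\le\sigma$ and apply Jensen's inequality. ∎

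**Lemma 6.** *Let $P$ be a real trigonometric polynomial with frequencies $\pi K/2$, $|K|\le k$, where $k\ge1$. Suppose its $L_2$ norm on the torus is at most $3L$. For a distribution depending only on $k,d$, with probability at least $0.9$, the span of $(Q_{k,d}L/\epsilon)^{O(1)}$ random ReLUs contains $g$ with $|P-g|\le\epsilon/2$ on the cube.*

*Proof.* Appendix B.2 of [HSSV21] gives such a distribution and a representation
$$P(x)=\mathbb E\big[h(b,w)\max(0,\langle w,x\rangle-b)\big],$$
with $|w|=1$, $|b|\le2\sqrt d$ and $|h|\le H:=C\sqrt d\,k^2LQ_{k,d}$. Let $g$ average $r$ samples. Symmetrization and the contraction inequality give, with independent random signs,
$$\mathbb E\|P-g\|_\infty\le\frac{4H}r\,\mathbb E\sup_x\Big|\sum_{i\le r}\pm(\langle w_i,x\rangle-b_i)\Big|\le12H\sqrt{d/r}.$$
Apply Markov's inequality, noting that $d,k\le Q_{k,d}$. ∎

### 3.2 Proof of Theorem 3

Let $\sigma=\epsilon/(6L\sqrt{\min(\ell,d)})$, and let $P$ be the part of $G_\sigma f$ with $|\omega|\le R$.

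If $\ell\le d$, take $R=\sqrt\ell/\sigma=6k$. For any $\ell$-shift $\mu$, Lemma 5 and (1) give
$$\|f-G_\sigma f\|_{L_2(\mu)}\le\sqrt2\,\|f-G_\sigma f\|_{2\ell}\le\frac\epsilon3,\qquad
\|G_\sigma f-P\|_{L_2(\mu)}\le2^{\ell/2}e^{-\ell/2}\frac LR\le\frac\epsilon6.$$

If $\ell>d$, take $R^2=2d\sigma^{-2}\log(3/\sigma)$. We have $\|f-G_\sigma f\|_\infty\le\sigma L\sqrt d=\epsilon/6$. Since $\sum_\omega e^{-\sigma^2|\omega|^2/2}\le(3/\sigma)^d$, Cauchy–Schwarz and (1) give
$$\|G_\sigma f-P\|_\infty\le\frac LR\Big(\sum_{|\omega|>R}e^{-\sigma^2|\omega|^2}\Big)^{1/2}\le\frac LR\le\frac\epsilon6.$$

In both cases $\log Q_{R,d}=O(\Lambda(k,d))$, and Lemma 6 completes the proof. ∎

### 3.3 Proof of Theorem 4

Constants in this proof may depend on $p$ and $\kappa$. Subtract the mean of $f$, to be restored before sampling. Lipschitz concentration on the cube gives $\|f\|_p\le CL$.

The multipliers $e^{-s|K|^2}$ form a symmetric Markov semigroup. Every such semigroup is contractive on $L_p$ for complex $s$ with $|\arg s|<\theta_p$ [LP95].

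Choose $\gamma$ with $2/\kappa<\gamma<2\theta_p/\pi$. On the unit disc, set $\psi(u)=u\exp(-A(1-u)^\gamma)$. For $u\ne0$, write $\psi(u)=e^{-s(u)}$ with $s(u)=-\operatorname{Log}u+A(1-u)^\gamma$. Since $|\arg u|\le\pi|1-u|$,
$$\operatorname{Re}s\ge A|1-u|^\gamma\cos\tfrac{\gamma\pi}2,\qquad|\operatorname{Im}s|\le|1-u|^\gamma\big(2\pi+A\sin\tfrac{\gamma\pi}2\big).$$
Thus $|\arg s|<\theta_p$ for a large constant $A$, and the analytic function
$$\Phi(u)=\sum_K\psi(u)^{|K|^2}\hat f(\pi K/2)\,e^{i\pi\langle K,\cdot\rangle/2}$$
has $L_p$ norm at most $CL$. Its $j$th Taylor coefficient obeys the same bound. Because $\psi(0)=0$, that coefficient involves only $|K|^2\le j$.

Take $u=1-v$ with $v=c(\epsilon/L)^{2/\gamma}$. Then $0<s(u)\le Cv^\gamma$, so Lemma 5 gives $\|f-\Phi(u)\|_p\le\epsilon/4$. Truncating the Taylor series at $J=\lceil Cv^{-1}\log(L/\epsilon)\rceil=O((L/\epsilon)^\kappa)$ adds error $O(Le^{-vJ}/v)$, which is at most $\epsilon/4$. Apply Lemma 6, using $Q_{\sqrt J,d}\le(2d+1)^J$. ∎

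## 4 Lower-bounds under distribution shift

**Theorem 7 (Formal lower-bound for shifts).** *Let $d\ge C$, $L/\epsilon\ge C$, $\ell\ge1$ and $k=\min(\ell,d)L/\epsilon$. There are $f\in\mathrm{Lip}_L$ and an $\ell$-shift $\mu$ such that every $g\in\mathcal R_r$ with $\|f-g\|_{L_2(\mu)}\le\epsilon$ has $r\ge\exp(c\Lambda(k,d))$.*

### 4.1 Functions that do not correlate with narrow networks

Split the $d$ coordinates into two groups $x,y$. Let $\|\chi\|_{\rm op}$ be the norm of the integral operator with kernel $\chi(x,y)$. The next two lemmas are proved in Appendix A.

**Lemma 8.** *Let $\chi$ be a trigonometric polynomial with frequencies in $\pi\{-B,\dots,B\}^d$, where $B\ge1$. Every $g\in\mathcal R_r$ satisfies*
$$|\langle g,\chi\rangle|\le\sqrt{3Brd}\,\|\chi\|_{\rm op}\|g\|_2.$$

**Lemma 9.** *Let $2N\le d$ and $R=\lambda\sqrt N\ge1$. For any signs, let $\zeta=\exp\big(i\lambda\sum_{j\le N}\pm\sin(\pi x_j)\sin(\pi y_j)\big)$. Then $|\mathbb E\zeta|\le(1+\lambda^2)^{-cN}$, and every $g\in\mathcal R_r$ satisfies*
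$$|\langle g,\zeta\rangle|\le C\Big(e^{-cR^2}+R\sqrt{rd}\,e^{-c\Lambda(R,N)}\Big)\|g\|_2.$$

Both of our lower-bounds use disjoint blocks of $2m$ coordinates and the functions
$$X_j=\sum_{i\le m}\sin(\pi x_{ji})\sin(\pi y_{ji}).$$
These are independent, symmetrically distributed and $\pi\sqrt m$-Lipschitz.

### 4.2 Proof of Theorem 7

Fix a large constant $C_1$, and take the constant $C$ in the theorem larger still. Set
$$n=\lfloor\min(\ell,d/C_1)\rfloor,\qquad m=\Big\lfloor\frac d{2n}\Big\rfloor,\qquad\lambda=\frac L{24\pi\epsilon}\sqrt{\frac nm},\qquad\varphi_j=\sin(\lambda X_j).$$
Then $\mathbb E\varphi_j=0$. Both $m$ and $\lambda^2m$ are large, so Lemma 9 gives $\mathbb E\varphi_j^2=\frac12(1-\mathbb E\cos2\lambda X_j)\ge\frac14$.

**The code.** For a subgroup $\mathcal C\subseteq\{-1,1\}^n$, let $\mathcal S$ be the family of nonempty sets $S\subseteq[n]$ with $\prod_{j\in S}a_j=1$ for all $a\in\mathcal C$. Generate $\mathcal C$ by $\lfloor n/100\rfloor$ random elements. Each nonempty set then lies in $\mathcal S$ with probability $2^{-\lfloor n/100\rfloor}$. By a union bound, we can fix $\mathcal C$ so that $|\mathcal C|\le2^{n/100}$ and every $S\in\mathcal S$ has $|S|>c_1n$, for a small absolute $c_1>0$. (This is automatic when $c_1n<1$.)

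**The target and the shift.** Define
$$f=\frac{24\epsilon}n\max_{a\in\mathcal C}\sum_ja_j\varphi_j,\qquad
\rho=\frac1{|\mathcal C|}\sum_{a\in\mathcal C}\prod_j(1+a_j\varphi_j)=1+\sum_{S\in\mathcal S}\prod_{j\in S}\varphi_j.$$
The blocks are disjoint, so $f$ has Lipschitz constant at most $24\pi\epsilon\lambda\sqrt{m/n}=L$. Also $|f|\le24\epsilon$. The function $\rho$ is a probability density bounded by $2^n$. Let $\mu$ be the $\ell$-shift with density $(1+\rho)/2$.

In the term of $\rho$ indexed by $a$, bound the maximum below by its value at $a$. This gives $\langle f,\rho\rangle\ge24\epsilon\,\mathbb E\varphi_1^2\ge6\epsilon$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give $\mathbb Ef\le24\epsilon\sqrt{2\log|\mathcal C|/n}\le3\epsilon$. Hence $\langle f,\rho-1\rangle\ge3\epsilon$.

**The width.** Suppose $\|f-g\|_{L_2(\mu)}\le\epsilon$. Then $\|g\|_2\le26\epsilon$ and $|\langle f-g,\rho-1\rangle|\le2\epsilon$, so $\langle g,\rho-1\rangle\ge\epsilon$. Some $S\in\mathcal S$ therefore has $\langle g,\prod_{j\in S}\varphi_j\rangle\ge2^{-n}\epsilon$.

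This product is an average of unimodular multiples of functions $\zeta$ from Lemma 9, with
$$N=m|S|\in[c_1d/4,\ d/2],\qquad R^2=\frac{n|S|L^2}{(24\pi\epsilon)^2}.$$
Consequently
$$2^{-n}\le C\Big(e^{-cR^2}+R\sqrt{rd}\,e^{-c\Lambda(R,N)}\Big),$$
with constants independent of $C_1$. Our choices make $\min(N,R^2)/n$ as large a constant as we wish. The first term then contributes at most $2^{-n-1}$, and $2^{n+1}CR\sqrt d\le e^{c\Lambda(R,N)/2}$. Thus $r\ge e^{c\Lambda(R,N)}$. Finally, $R=\Theta(k)$ and $N=\Theta(d)$. ∎

## 5 Lower-bounds in $L_p$

**Theorem 10 (Formal lower-bounds in $L_p$).** *There are absolute constants $c,C>0$, and constants $C_p$ depending only on $p$, with the following property. In each case below, some $f\in\mathrm{Lip}_L$ forces the stated width on every $g\in\mathcal R_r$ with $\|f-g\|_p\le\epsilon$.*

*(a) If $2<p<\infty$, $L/\epsilon\ge C_p$ and $d\ge(L/\epsilon)^{C_p}$, then $r\ge d^{(L/\epsilon)^{2+c\log(p/2)}}$.*

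*(b) If $p\ge C$, $L/\epsilon\ge1$ and $d\ge(pL/\epsilon)^{C\log p}$, then $r\ge d^{(pL/\epsilon)^{c\log p}}$.*

### 5.1 From polynomials to width

Let $q=p/(p-1)$ and $\xi_j=2X_j/\sqrt m$. These variables have variance 1 and fourth moment at most 3, so $\|\xi_j\|_1\ge1/2$.

From now on, a *polynomial* $z=\sum_S\hat z(S)\xi^S$ is multilinear in the $\xi_j$, where $\xi^S=\prod_{j\in S}\xi_j$. It is **normalized** if it is real with mean 0 and variance 1. It is **$D$-high** if $\hat z(S)=0$ whenever $|S|<D$. Define
$$I(z)=\sum_S|S|\,|\hat z(S)|^2,\qquad[z]_D=\min\{\|z-h\|_q: h\text{ is }D\text{-high}\}.$$
Then $[\cdot]_D$ is a seminorm bounded by $\|\cdot\|_q$. The minimizer can be taken to use only the variables of $z$, and to be real if $z$ is real. *Copies* of a polynomial always use disjoint variables.

**Lemma 11.** *Let $d\ge(4N)^6$ and $m=\lfloor d/(2N)\rfloor$. Let $h$ be a real $D$-high polynomial in $\xi_1,\dots,\xi_N$ with $\|h\|_q\le1$. Suppose $\langle f,h\rangle\ge2\epsilon$ and $\|f\|_2\le d^{1/4}\epsilon$. Then every $g\in\mathcal R_r$ with $\|f-g\|_p\le\epsilon$ has $r\ge d^{D/2-2}$.*

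*Proof.* Hölder's inequality gives $\langle g,h\rangle\ge\epsilon$, and $\|g\|_2\le2d^{1/4}\epsilon$. Testing $h$ against $\prod_{j\in S}\operatorname{sign}\xi_j$ shows that $|\hat h(S)|\le2^{|S|}$. Also $\|\xi^S\|_{\rm op}=m^{-|S|/2}$ and $2N/\sqrt m\le d^{-1/4}$. Lemma 8 with $B=1$ gives
$$1\le2d^{1/4}\sqrt{3rd}\sum_{j\ge D}(2N/\sqrt m)^j\le4d^{1/4}\sqrt{3rd}\,d^{-D/4}.$$
Rearrange and use $\sqrt d\ge48$. ∎

**Lemma 12.** *If $z$ is normalized and $\|z\|_1\ge a$, there is a function $f_0$ of the same coordinates with $|f_0|\le1$, Lipschitz constant at most $2\pi\sqrt{I(z)}/a$, and $\langle f_0,z\rangle\ge a/2$.*

*Proof.* Take $f_0=G_\sigma(\operatorname{sign}z)$ with $\sigma=a/(2\pi\sqrt{I(z)})$. Differentiating the Gaussian kernel shows that $f_0$ is $(1/\sigma)$-Lipschitz. Since $G_\sigma\xi^S=e^{-\pi^2\sigma^2|S|}\xi^S$ and $(1-e^{-t})^2\le t$, we have $\|z-G_\sigma z\|_2\le a/2$. Hence $\langle f_0,z\rangle=\langle\operatorname{sign}z,G_\sigma z\rangle\ge a/2$. ∎

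### 5.2 Two amplification steps

We need polynomials with $[z]_D$ small for $D$ much larger than $I(z)$. Each of the following steps increases $D/I(z)$ and restores its own hypotheses. Their parameters do not depend on $m$. The proofs are in Appendix B.

**Lemma 13 (Large $p$).** *Let $p\ge C$ and $A=\lfloor\sqrt p\rfloor$. Suppose $z$ is normalized, $\mathbb Ez^4\le4$ and $[z]_D\le A^{-1/2}$. From $16A^4$ copies of $z$ one can form a normalized $z'$ with*
$$\mathbb E(z')^4\le4,\qquad I(z')=16I(z),\qquad[z']_{p^{1/8}D}\le A^{-1/2}.$$

**Lemma 14 (Every $p>2$).** *There is an absolute constant $B_0\ge2$ such that, for every $p>2$, some $b\ge B_0$ with $\log b\le C/(1-2/p)$ has the following property. Put $s=2+1/b$ and $M=\lceil b^{8b}\rceil$. Suppose $z$ is normalized, $\|z\|_s\le B_0$ and $[z]_D\le1/(8M)$. From $O_p(1)$ copies of $z$ one can form a normalized $z'$ with*
$$\|z'\|_s\le B_0,\qquad I(z')\le2b^2I(z),\qquad[z']_{4b^2D}\le1/(8M).$$

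We also need that, for normalized $y$ and real $\theta$,
$$\mathbb E|1+\theta y|^q\le1+4\theta^2/p+36\theta^4\,\mathbb Ey^4.\tag{2}$$
This follows from $|1+t|^q\le1+qt+2(q-1)t^2+36t^4$. For $|t|\le1/2$, that inequality is Taylor's theorem. For $|t|>1/2$, use $|1+t|^q-1-qt\le4|t|+t^2\le36t^4$.

### 5.3 Proof of Theorem 10

Both constructions start from $z=\xi_1$, which has $I(z)=1$ and $[z]_1=0$.

**Part (b).** Apply Lemma 13 $j$ times. The resulting $z$ uses at most $p^{3j}$ variables and has $I(z)=16^j$ and $\|z\|_1\ge1/2$. It is within $A^{-1/2}$ in $L_q$ of a real $D$-high polynomial $h_0$, where $D=p^{j/8}$. Lemma 12 gives a $(4\pi\cdot4^j)$-Lipschitz $f_0$ with $|f_0|\le1$ and $\langle f_0,h_0\rangle\ge1/8$.

Let $W=\lfloor A^{1/6}\rfloor$. Take $W^4$ copies $(f_i,h_i)$ of the pair $(f_0,h_0)$, and set
$$F=W^{-2}\sum_i(f_i-\mathbb Ef_i),\qquad H=\prod_i(1+h_i/W)-1.$$
Then $F$ is $(4\pi\cdot4^j)$-Lipschitz, $\|F\|_2\le1$ and $\langle F,H\rangle\ge W/8$. The polynomial $H$ is $D$-high. By (2) and $A^{-1/2}\le W^{-3}$, we have $\|1+h_i/W\|_q\le1+149W^{-4}$. Thus $\|H\|_q\le C_2$ for an absolute constant $C_2$.

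Set $f=16C_2\epsilon F/W$ and $h=H/C_2$. Choose the largest $j$ with $64\pi C_24^j\epsilon/W\le L$. Then $f\in\mathrm{Lip}_L$, and for large $p$ we have $\|f\|_2\le\epsilon$ and $j=\Theta(\log(pL/\epsilon))$. Both $D$ and the number of variables are $(pL/\epsilon)^{\Theta(\log p)}$. Lemma 11 proves (b).

**Part (a).** For $p$ above an absolute constant, this follows from (b). In the remaining range, $1-2/p\ge c\log(p/2)$. Apply Lemma 14 $j$ times, and put $\gamma=\log2/\log(2b^2)\ge c\log(p/2)$. We obtain $z$ with
$$I(z)\le(2b^2)^j,\qquad[z]_D\le\frac1{8M},\qquad D=(2b^2)^{j(1+\gamma)}.$$
Hölder's inequality gives $\|z\|_1\ge a:=B_0^{-(2b+1)}$, and $1/(8M)\le a/4$.

Let $h_0$ attain $[z]_D$, and take $f_0$ from Lemma 12. Then $\|h_0\|_q\le2$ and $\langle f_0,h_0\rangle\ge a/4$. Set $f=16\epsilon f_0/a$ and $h=h_0/2$. Choose the largest $j$ with $32\pi\epsilon(2b^2)^{j/2}/a^2\le L$.

Now $f\in\mathrm{Lip}_L$, $D=\Omega_p((L/\epsilon)^{2+2\gamma})$, and there are $(L/\epsilon)^{O_p(1)}$ variables. For $C_p$ large enough, Lemma 11 applies and $D/2-2\ge(L/\epsilon)^{2+\gamma}$. ∎

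## Appendix A. Supporting lemmas on ridge functions

### A.1 Proof of Lemma 8

Arrange the Fourier coefficients with frequencies in $\pi\{-B,\dots,B\}^d$ as a matrix. Rows are indexed by the $x$-frequencies $\pi K$, and columns by the $y$-frequencies. For integers $|n|\le B$,
$$\frac12\int_{-1}^1e^{iau}e^{-i\pi nu}\,du=\frac{(-1)^n\sin a}{a-\pi n}=E(a)P_n(a),$$
where $E(a)=\sin a/\prod_{|j|\le B}(a-\pi j)$ is entire and $P_n$ is a univariate polynomial of degree $2B$.

Fix a direction $w$. Every column of the matrix of $e^{it\langle w,\cdot\rangle}$ is a scalar multiple of the vector $\big(\prod_jP_{K_j}(tw_j)\big)_K$, where $j$ ranges over the $x$-coordinates. This vector is a polynomial in $t$ of degree at most $2Bd$. It therefore lies in a subspace of dimension at most $2Bd+1$ that does not depend on $t$.

These exponentials span a dense subspace of the square-integrable ridge functions with direction $w$. By continuity, the matrix of every such ridge function has rank at most $2Bd+1$. The matrix of $g$ thus has rank at most $3Brd$ and Frobenius norm at most $\|g\|_2$. Its nuclear norm is at most $\sqrt{3Brd}\,\|g\|_2$. Pairing it with the matrix of $\chi$ proves the lemma. ∎

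### A.2 Proof of Lemma 9

Let $u=\sin\pi x_1$ and $v=\sin\pi y_1$. Let $\nu_0\ge\nu_1\ge\cdots$ be the squared singular values of the kernel $e^{\pm i\lambda uv}$. They sum to 1. With independent copies $u',v'$ and the Bessel function $J_0$,
$$\nu_0^2\le\sum_j\nu_j^2=\mathbb E\cos\big(\lambda(u-u')(v-v')\big)=\mathbb EJ_0\big(\lambda(u-u')\big)^2.$$
This continuous function of $\lambda$ is at most $1-c\lambda^2$ near zero and is below 1 for all $\lambda>0$. It is $O(\lambda^{-1/4})$ at infinity, because $J_0(t)^2=O(1/|t|)$ and $\Pr[|u-u'|\le\lambda^{-1/2}]=O(\lambda^{-1/4})$. Hence $\nu_0\le(1+\lambda^2)^{-c}$. Since $|\mathbb E\zeta|\le\|\zeta\|_{\rm op}=\nu_0^{N/2}$, the first claim follows.

We next find $\zeta'$ with
$$\|\zeta-\zeta'\|_2\le e^{-cR^2},\qquad\|\zeta'\|_{\rm op}\le e^{-c\Lambda(R,N)}.$$
If $\lambda\ge1/2$, take $\zeta'=\zeta$. Otherwise $\nu:=1-\nu_0$ lies in $[c\lambda^2,\lambda^2]$, where the upper bound comes from comparison with the constant kernel.

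The squared singular values $\nu_{j_1}\cdots\nu_{j_N}$ of $\zeta$ form a product distribution, under which the number of nonzero indices is $\mathrm{Binomial}(N,\nu)$. Let $\zeta'$ keep the singular components with at least $\nu N/2$ nonzero indices. Chernoff's bound gives $\|\zeta-\zeta'\|_2^2\le e^{-\nu N/8}$. Also $\|\zeta'\|_{\rm op}\le\lambda^{\nu N/2}$, as required.

Finally, let $\Pi$ project onto the frequency box with $B=\lceil8R^2\rceil$. Taylor expansion of each factor $e^{\pm i\lambda uv}$ gives
$$\|\zeta-\Pi\zeta\|_2\le\sqrt N\,\lambda^B/B!\le R^B/B!\le e^{-R^2}.$$
Thus $\|\zeta-\Pi\zeta'\|_2\le2e^{-cR^2}$, while $\|\Pi\zeta'\|_{\rm op}\le\|\zeta'\|_{\rm op}$. Apply Lemma 8 to $\Pi\zeta'$. ∎

## Appendix B. Supporting lemmas for the $L_p$ lower-bounds

### B.1 Products reduce the error

**Lemma 15.** *If $z$ is normalized and $[z]_D\le\delta\le1$, then a product $y$ of $j$ copies of $z$ satisfies $[y]_{jD/2}\le(8\delta)^{j/2}$.*

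*Proof.* Write each copy as $h+e$, where $h$ is $D$-high, $\|e\|_q\le\delta$ and $\|h\|_q\le2$. Expand the product. Terms with at least $j/2$ factors $h$ are $(jD/2)$-high. By independence, each of the at most $2^j$ other terms has $L_q$ norm at most $(2\delta)^{j/2}$. ∎

In both proofs below, we bound $[z']_{D'}$ using the Hahn–Banach theorem. It provides a complex linear functional $\mathcal L$ on polynomials with $|\mathcal L(\cdot)|\le[\cdot]_{D'}$ and $\mathcal L(z')=[z']_{D'}$.

### B.2 Proof of Lemma 13

Let $y_1,\dots,y_{A^4}$ each be a product of 16 fresh copies of $z$, and put $z'=A^{-2}\sum_ly_l$. Then $z'$ is normalized, $I(z')=16I(z)$, and $\mathbb E(z')^4\le3+4^{16}/A^4\le4$.

Set $K=\lceil A^{1/4}\rceil$ and $D'=8KD\ge p^{1/8}D$. For real $|\theta|\le1/A$, consider
$$T(\theta)=\mathcal L\Big(\prod_l(1+\theta y_l)\Big).$$
By (2) and $A^2\le p$, $|T(\theta)|$ is bounded by an absolute constant. By Lemma 15, the terms of degree at least $K$ in $\theta$ contribute at most
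$$\sum_{j\ge K}\big(A^3(8A^{-1/2})^8\big)^j\le1.$$
The remaining terms form a polynomial in $\theta$ of degree less than $K$, bounded by a constant on $[-1/A,1/A]$. Since $K\ge2$, Bernstein's inequality gives $|T'(0)|\le CKA$. Therefore
$$[z']_{D'}=|T'(0)|/A^2\le CK/A\le A^{-1/2}.\qquad∎$$

### B.3 Proof of Lemma 14

We use two classical inequalities for independent copies $Y_1,\dots,Y_n$ of a centered variable $Y$. The first is due to von Bahr and Esseen, and the second to Rosenthal:
$$\Big\|\sum_iY_i\Big\|_t\le4n^{1/t}\|Y\|_t\quad(1\le t\le2),$$
$$\Big\|\sum_iY_i\Big\|_s\le C_R\big(\sqrt n\|Y\|_2+n^{1/s}\|Y\|_s\big)\quad(2\le s\le3).$$
Here $C_R\ge1$ is absolute. Put $B_0=12C_R$, $\beta=1-2/p$ and $\eta=e^{-6\pi/\beta}$. For a large absolute constant $C_0$, choose $b\in[C_0\eta^{-3},2C_0\eta^{-3}]$ so that $n=e^{2b^2}$ is an integer.

Using copies $z_l$ of $z$, and then copies $\Pi_w^{(i)}$ of $\Pi_w$, define for complex $w$
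$$\Pi_w=\prod_{l\le M}\Big(1+\frac{wz_l}{\sqrt M}\Big),\qquad Z_w=\frac1n\sum_{i\le n}\big(\Pi_w^{(i)}-1\big),\qquad z'=\frac{Z_b}{\|Z_b\|_2}.$$

**Step 1: moments and average degree.** For $1\le t\le s$ and complex $u$,
$$|1+u|^t\le1+t\operatorname{Re}u+\tfrac t2\big((t-1)(\operatorname{Re}u)^2+(\operatorname{Im}u)^2\big)+C|u|^s.$$
For $|u|\le1/2$ this is Taylor's theorem, and otherwise the last term dominates. Substitute $u=wz_l/\sqrt M$, where $w=\alpha+i\tau$ and $|w|\le7b$. The expected remainders sum to at most $C(7bB_0)^3M^{-1/(2b)}\le\log2$. Hence
$$\|\Pi_w\|_t\le2\exp\Big(\frac{(t-1)\alpha^2+\tau^2}2\Big).\tag{3}$$

We have $\|\Pi_b-1\|_2^2=(1+b^2/M)^M-1\ge e^{b^2}/4$, so
$$\|Z_b\|_2\ge\tfrac12e^{-b^2/2}.\tag{4}$$
Rosenthal's inequality and (3) give
$$\|z'\|_s\le C_R\big(1+8n^{1/s-1/2}e^{(s-2)b^2/2}\big)=C_R\big(1+8e^{1/(2s)}\big)\le B_0.$$
Expanding the product gives
$$I(z')=I(z)\,\frac{b^2(1+b^2/M)^{M-1}}{(1+b^2/M)^M-1}\le2b^2I(z).$$

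**Step 2: a bound on a rectangle.** Let $D'=4b^2D$ and
$$F(w)=\mathcal L(Z_w)\,e^{(w-2b)^2/2}.$$
By (4), $[z']_{D'}\le2|F(b)|$. Consider the rectangle
$$(1-\eta)b\le\alpha\le(1-\eta+\beta)b,\qquad|\tau|\le6b.$$
It contains $b$, and $|w|^2\le40b^2$ on it. For $q\le t\le2$, we have $|\mathcal L(Z_w)|\le\|Z_w\|_t\le Cn^{1/t-1}\|\Pi_w\|_t$. Substituting (3) gives
$$\log|F(w)|\le C+\frac{(t\alpha-2b)^2}{2t}.$$
Take $t=\min(2,2b/\alpha)$, which is at least $2/(1+\beta)=q$. Throughout the rectangle, we obtain
$$\log|F(w)|\le C+\eta^2b^2.\tag{5}$$

**Step 3: a stronger bound on the horizontal sides.** Write $\mathcal L(Z_w)=\sum_{j\ge1}c_jw^j$. The coefficient of $w^j$ in $\Pi_w$ has $L_2$ norm at most $1/\sqrt{j!}$, so $|c_j|\le1/\sqrt{j!}$. For $j\ge K:=\lceil8b^2\rceil$, Lemma 15 improves this to
$$|c_j|\le\binom MjM^{-j/2}M^{-j/2}\le\frac1{j!}.$$
Since $|w|^j/\sqrt{j!}\le2^je^{|w|^2/8}$, we get $|\mathcal L(Z_w)|\le2^Ke^{|w|^2/8}+e^{|w|}$. On the sides $|\tau|=6b$, this yields
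$$|F(w)|\le\big(2^Ke^{5b^2}+e^{7b}\big)e^{-16b^2}\le e^{-4b^2}.\tag{6}$$

**Step 4: the maximum principle.** The function
$$U(w)=\sin\Big(\frac{\pi(\alpha-(1-\eta)b)}{\beta b}\Big)\frac{\cosh(\pi\tau/(\beta b))}{\cosh(6\pi/\beta)}$$
is harmonic. It vanishes on the vertical sides and is at most 1 on the horizontal sides. By (5) and (6), the subharmonic function $\log|F|+4b^2U$ is at most $C+\eta^2b^2$ on the boundary, and hence at $w=b$.

Since $\eta\le\beta/2$, we have $U(b)\ge2\eta^2$. Therefore $[z']_{D'}\le Ce^{-7\eta^2b^2}$. Finally, $\eta^2b^2\ge C_0^{2/3}b^{4/3}$, while $\log M=O(b\log b)$. For large $C_0$, this gives $[z']_{D'}\le1/(8M)$. ∎
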